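\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{notation}[definition]{Notation}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Met}{\mathsf{Met}}
\newcommand{\Qua}{\mathsf{Qua}}
\newcommand{\Sym}{\mathsf{Sym}}
\newcommand{\Dis}{\mathsf{Dis}}
\newcommand{\wid}{\operatorname{width}}
\newcommand{\pf}[1]{\par\medskip\noindent\emph{Proof of #1.}}

\title{The Size of Universal Characterizations\\ for the Distance-based Revision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distance operator sends two subsets $V$ and $W$ of a set $\cV$ to the set of elements of $W$ closest to $V$. Ben-Naim proved that if $\cV$ is infinite, no family of distance operators containing the metric ones is characterized by a universal condition that applies the operator a fixed finite number of times. We investigate how many applications are needed. If $\cV$ has infinite cardinality $\lambda$, each of these families needs at least $\lambda$ and at most $\lambda^{\aleph_0}$, and exactly $\lambda$ if its members are symmetric. Infinitely many finite universal conditions of unbounded sizes do not suffice either. If $\cV$ has a finite number $n\geq 8$ of elements, the exact number is $n$ for the metric operators, $\lfloor 3n/2\rfloor$ for the symmetric ones, and $2n$ for all distance operators. Finally, we consider consistency and definability preserving distance-based revision in a classical language with an infinite number $\mu$ of atoms. Without symmetry, a universal characterization needs $2^\mu$ applications, as many as there are possible inputs. In particular, the representation problem left open by Lehmann, Magidor, and Schlechta for the infinite non-symmetric case has no solution by finite universal postulates, however many are allowed.
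\end{abstract}

\section{Introduction}

Belief revision concerns the way an agent should change its beliefs on receiving information that may contradict them. The AGM postulates \cite{AGM} constrain the revisions of a given belief set, but say little about how the revisions of different belief sets are related. Lehmann, Magidor, and Schlechta \cite{LMS} obtain such a relation from a distance between valuations. The distance determines a set operator, which selects the elements of $W$ closest to $V$. Revision is performed by applying this operator to the models of the old beliefs and of the new information.

In \cite{LMS}, the symmetric distance operators with non-empty results, and the corresponding revision operators, are characterized by means of a ``loop'' scheme. Each instance of the scheme is finite and universally quantified, but there is no bound on the length of the instances. For non-symmetric distances, only finite sets of valuations are treated. The authors report that Areces and Becher handled the infinite non-symmetric case with partly existential conditions, and they leave open whether universal conditions in their own style can do so.

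Schlechta \cite{Sch} showed with his ``Hamster Wheels'' that bounded universal conditions built from elementary set operations cannot characterize distance operators. Ben-Naim \cite{BN} removed the restriction to elementary operations. He calls a characterization \emph{normal} if it is universally quantified and applies the operator a fixed finite number of times. His main theorem says that, on an infinite set, no family between the metric operators and all distance operators has a normal characterization. He proves the same for families that respect the Hamming distance, and leaves the case of revision operators for future work.

These theorems do not tell us how large the conditions have to be. They leave room for a scheme like the loop, and for a condition with countably many applications. Call the \emph{width} of a family the least cardinal $\kappa$ such that universal conditions with at most $\kappa$ applications each characterize it. Ben-Naim's theorem then says that certain widths are infinite. We strengthen it in three directions.

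First, let the underlying set have infinite cardinality $\lambda$. Under exactly his hypotheses, we show that no set of finite universal conditions characterizes the family, and that its width lies between $\lambda$ and $\lambda^{\aleph_0}$. The width equals $\lambda$ for families of symmetric operators and for all the families of his Hamming theorem. It exceeds $\lambda$ if $\lambda$ has countable cofinality and the family contains the quasi-metric operators.

Second, we compute exact widths on a finite set of $n\geq 8$ points. They are $n$ for metrics, $\lfloor 3n/2\rfloor$ for symmetric pseudo-distances, and $2n$ both for quasi-metrics and for arbitrary pseudo-distances.

Third, we treat consistency and definability preserving revision in a classical language with an infinite number $\mu$ of atoms. With symmetry the width is $\aleph_0$, so there is no normal characterization, as Ben-Naim expected. Without symmetry it is $2^\mu$. This answers the question of \cite{LMS} negatively, if conditions in their style are understood as universal postulates each instance of which mentions finitely many revisions.

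Conditions of infinite size have been considered before. Schlechta \cite[Section~5.2]{Sch} proves impossibility results for them that rest on the failure of definability preservation, and Ben-Naim \cite{BNpiv} adapts his techniques to pivotal consequence relations. We borrow the idea of counting applications by infinite cardinals, but our lower bounds hold on full power sets or in the presence of definability preservation. Tur\'an and Yaggie \cite{TY} study a different, syntactic notion of characterizability, for the revision of a fixed knowledge base by a partial preorder.

Section~\ref{sec:back} gives the background and Section~\ref{sec:univ} defines the width. The results are proved in Section~\ref{sec:res}, and Section~\ref{sec:concl} says what remains open.

\section{Background}\label{sec:back}

\subsection{Pseudo-distances}

We work in ZFC and write $\#S$ for the cardinality of $S$. The basic notions are those of \cite{LMS,BN}.

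\begin{definition}
A \emph{pseudo-distance} on a set $\cV$ is a function $d$ from $\cV\times\cV$ to a totally ordered set. It is \emph{symmetric} iff $d(v,w)=d(w,v)$ for all $v,w$. It is a \emph{quasi-metric} iff its values are non-negative reals, it vanishes exactly on the pairs $(v,v)$, and it satisfies the triangle inequality. A \emph{metric} is a symmetric quasi-metric.

A pair in $V\times W$ is \emph{minimal} iff it minimizes $d$ on $V\times W$. The \emph{distance operator} of $d$ is the binary operator on $\cP(\cV)$ given by
\[
V\mid_d W=\{w\in W : (v,w)\text{ is minimal in }V\times W\text{ for some }v\in V\}.
\]
\end{definition}

The result is empty when there is no minimal pair. Metrics are called symmetric IR positive TIR pseudo-distances in \cite{BN}.

\begin{notation}
For a given $\cV$, we denote by $\Dis$, $\Sym$, $\Qua$, and $\Met$ the families of the operators $\mid_d$ where $d$ is respectively a pseudo-distance, a symmetric pseudo-distance, a quasi-metric, and a metric.
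\end{notation}

Three elementary facts will be used repeatedly.
\begin{description}
\item[(F1)] If $d(v,v)=0$ for all $v$ and all other values lie in the real interval $[1,2]$, then $d$ is a quasi-metric.
\item[(F2)] Every member of $\Qua$ satisfies
\[
V\mid W=V\cap W\quad\text{whenever }V\cap W\neq\emptyset. \tag{id}
\]
Conversely, if $\cV$ is finite, a member of $\Dis$ (of $\Sym$) satisfying (id) is given by a quasi-metric (a metric) with non-zero values in $[1,2)$. Indeed, set $d(v,v)=0$ and embed the order of the remaining values in $[1,2)$.
\item[(F3)] Let $d$ and $d'$ be real-valued, and suppose they differ only at pairs where both exceed $t$. If $V\times W$ contains a pair at which $d\leq t$, then $V\mid_d W=V\mid_{d'}W$.
\end{description}
Fact (F3) says that short distances hide changes made to long ones. This is also the principle behind the Hamster Wheel.

The valuations of a logical matrix are determined by their values on the atoms, and these values are arbitrary. So we may define the Hamming property of \cite{BN} as follows.

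\begin{definition}
Let $\cV$ be the set of all functions from a set of atoms to a set of at least two truth values. Let $h(v,w)$ be the cardinality of the set of atoms on which $v$ and $w$ differ. A pseudo-distance $d$ is \emph{Hamming-inequality respecting} (HIR) iff $h(v,w)<h(v,x)$ always implies $d(v,w)<d(v,x)$.
\end{definition}

\subsection{Distance-based revision operators}

Consider a classical propositional language, with set of formulas $\mathcal F$ and set of valuations $\cV_c$. Let $\mathbf C$ be the set of consistent subsets of $\mathcal F$. We write $M_\Gamma$ for the set of models of $\Gamma$, and $T(V)$ for the set of formulas true throughout $V$. The sets $M_\Gamma$ are called \emph{definable}. Finite sets are definable, and so are intersections of definable sets. The map $T$ is injective on definable sets.

\begin{definition}
The \emph{distance-based revision operator} of a pseudo-distance $d$ on $\cV_c$ is the function from $\mathbf C\times\mathbf C$ to $\cP(\mathcal F)$ given by
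\[
\Gamma\star_d\Delta=T(M_\Gamma\mid_d M_\Delta).
\]
We call $d$ \emph{consistency preserving} (CP) iff $V\mid_d W\ne\emptyset$ for all non-empty $V,W$, and \emph{definability preserving} (DP) iff $V\mid_d W$ is definable for all definable $V,W$. An operator is said to have a list of such properties iff it is given by some $d$ that has them all.
\end{definition}

\subsection{Characterizations}

We will need one positive result, in the formulation of \cite[Proposition~13]{BN}. Here $\Gamma\vee\Delta=\{\alpha\vee\beta:\alpha\in\Gamma,\ \beta\in\Delta\}$.

\begin{proposition}[\cite{LMS}]\label{prop:LMS}
A function $\star$ from $\mathbf C\times\mathbf C$ to $\cP(\mathcal F)$ is a symmetric CP DP distance-based revision operator iff the following hold for all arguments in $\mathbf C$.
\begin{description}
\item[$(\star0)$] $\Gamma\star\Delta$ depends only on $M_\Gamma$ and $M_\Delta$.
\item[$(\star1)$] $\Gamma\star\Delta$ is consistent and deductively closed.
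\item[$(\star2)$] $\Delta\subseteq\Gamma\star\Delta$.
\item[$(\star loop)$] Let $k\geq1$ and $\Gamma_{k+1}=\Gamma_0$. If $\Gamma_{i-1}\cup(\Gamma_i\star(\Gamma_{i-1}\vee\Gamma_{i+1}))$ is consistent for $i=1,\dots,k$, then so is $\Gamma_1\cup(\Gamma_0\star(\Gamma_k\vee\Gamma_1))$.
\end{description}
\end{proposition}

\section{Universal characterizations}\label{sec:univ}

To treat both kinds of operators together, we regard an operator as a function from a set $E$ of \emph{entries} to a set $R$ of results. For set operators, $E=\cP(\cV)^2$ and $R=\cP(\cV)$. We call $V$ and $W$ the \emph{sides} of the entry $(V,W)$, and the elements of $V\times W$ its \emph{pairs}. For revision operators, $E=\mathbf C^2$ and $R=\cP(\mathcal F)$.

\begin{definition}
Let $\kappa\geq1$ be a cardinal. A \emph{condition of size $\kappa$} is a set $\Phi\subseteq(E\times R)^\kappa$. An operator $o$ \emph{satisfies} $\Phi$ iff $(e_i,o(e_i))_{i<\kappa}\in\Phi$ for every sequence $(e_i)_{i<\kappa}$ of entries.

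A \emph{universal characterization} of a family $\cO$ is a set of conditions such that the operators satisfying all of them are exactly the members of $\cO$. It is \emph{finitary} iff each of its conditions has finite size. The \emph{width} of $\cO$ is the least $\kappa$ such that $\cO$ has a universal characterization whose conditions all have size at most $\kappa$.
\end{definition}

A normal characterization in the sense of \cite[Definition~14]{BN} is a universal characterization consisting of one condition of finite size. As in that definition, $\Phi$ is an arbitrary set, so it may refer to any fixed functions or relations. Nested applications are covered too, since $\Phi$ can make its requirement conditional on one argument being equal to another result. The characterization in Proposition~\ref{prop:LMS} is finitary, but not normal.

\begin{definition}
An operator $o$ is \emph{$\kappa$-locally in $\cO$} iff, for every set $S$ of at most $\kappa$ entries, some member of $\cO$ agrees with $o$ on $S$.
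\end{definition}

The next proposition is the usual link between universal conditions and local agreement. The finite case of (a) is implicit in the proofs of \cite{Sch,BN}.

\begin{proposition}\label{prop:local}
Let $\cO$ be a family of operators.
\begin{enumerate}
\item[(a)] An operator that is $\kappa$-locally in $\cO$ satisfies every condition of size at most $\kappa$ that holds throughout $\cO$.
\item[(b)] $\wid(\cO)\leq\kappa$ iff every operator that is $\kappa$-locally in $\cO$ belongs to $\cO$. In that case one condition of size $\kappa$ characterizes $\cO$. In particular, the width exists and is at most $\#E$.
\item[(c)] If $S$ is an infinite set of entries and no two distinct members of $\cO$ agree on $S$, then $\wid(\cO)\leq\#S$.
\end{enumerate}
\end{proposition}

\begin{proof}
Each instance of a condition of size at most $\kappa$ involves at most $\kappa$ entries. This gives (a) and the direction ``$\rightarrow$'' of (b). For the other direction, let $\Phi$ consist of all sequences $(e_i,o(e_i))_{i<\kappa}$ with $o\in\cO$. An operator satisfies $\Phi$ iff it is $\kappa$-locally in $\cO$.

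For (c), let $o$ be $\#S$-locally in $\cO$. For each entry $e$, some $o_e\in\cO$ agrees with $o$ on $S\cup\{e\}$. All the $o_e$ agree on $S$, so they are one and the same operator, which must be $o$.
\end{proof}

\section{Impossibility results and upper bounds}\label{sec:res}

We say that a pseudo-distance $d$ \emph{fits} an operator $\mid$ on a set of entries iff $\mid_d$ and $\mid$ agree on it.

\subsection{Infinite sets}

Our first result has the same hypotheses as \cite[Proposition~15]{BN}, whose conclusion amounts to $\wid(\cO)\geq\aleph_0$. The obstruction we use is a set of equidistant points that has no closest point.

\begin{proposition}\label{prop:main}
Let $\cV$ have infinite cardinality $\lambda$, and let $\Met\subseteq\cO\subseteq\Dis$.
\begin{enumerate}
\item[(a)] For every infinite regular cardinal $\theta\leq\lambda$, every universal characterization of $\cO$ contains a condition of size at least $\theta$. In particular, $\cO$ has no finitary characterization.
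\item[(b)] $\lambda\leq\wid(\cO)\leq\lambda^{\aleph_0}$.
\item[(c)] If $\cO\subseteq\Sym$, then $\wid(\cO)=\lambda$.
\end{enumerate}
\end{proposition}

\begin{proof}
We set up the construction in a form that can be reused for the Hamming distance. Let $\delta$ be a metric on $\cV$ with non-zero values in $[1,\frac32]\cup\{2\}$. Let $a\in\cV$ and $X=\{x:\delta(a,x)=2\}$. A \emph{variant} of $\delta$ is a symmetric function obtained by replacing some of the values $\delta(a,x)=\delta(x,a)$, with $x\in X$, by numbers in $(\frac32,2]$. By (F1), variants are metrics. We will show:
\begin{description}
\item[(1)] If $\theta\leq\#X$ is infinite and regular, there is an operator outside $\Dis$ that is fitted, on each set of fewer than $\theta$ entries, by some variant of $\delta$.
\item[(2)] Two members of $\Dis$ that agree on the entries with countable sides are equal.
\item[(3)] Two members of $\Sym$ that agree on the entries whose sides have at most two elements are equal.
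\end{description}
Apply (1) to the metric whose non-zero values all equal $2$. The resulting operator is not in $\cO$, but it is $\kappa$-locally in $\cO$ for every $\kappa<\theta$. So Proposition~\ref{prop:local}(a) gives (a). For $\kappa<\lambda$, taking $\theta=\max(\aleph_0,\kappa^+)$ in (a) shows that $\wid(\cO)>\kappa$. Hence $\wid(\cO)\geq\lambda$. There are $\lambda^{\aleph_0}$ entries as in (2) and $\lambda$ entries as in (3), so Proposition~\ref{prop:local}(c) gives the upper bounds.

\pf{(1)}
Call an entry $e=(V,W)$ \emph{far} iff its sides are non-empty and $\delta=2$ on all its pairs. The sides of a far entry are disjoint. For such an entry, put
\[
Z(e)=\begin{cases}W&\text{if }a\in V,\\ V&\text{if }a\in W,\\ \emptyset&\text{otherwise.}\end{cases}
\]
Thus $Z(e)\subseteq X$, and $x\in Z(e)$ iff $(a,x)$ or $(x,a)$ is a pair of $e$. Call $e$ \emph{large} iff it is far and $\#Z(e)\geq\theta$. Define
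\[
V\mid W=\begin{cases}\emptyset&\text{if $(V,W)$ is large,}\\ V\mid_\delta W&\text{otherwise.}\end{cases}
\]
Suppose $\mid$ is given by a pseudo-distance $g$. For $x,x'\in X$ we have $\{a\}\mid\{x,x'\}=\{x,x'\}$, so $g(a,x)=g(a,x')$. Hence $\{a\}\mid_g X=X$. But $(\{a\},X)$ is large, a contradiction.

Now let $S$ be a set of fewer than $\theta$ entries, and let $L$ be the set of its large entries. Let $Y$ be the union of the sets $Z(e)$ for the far entries $e\in S\setminus L$. As $\theta$ is regular, $\#Y<\theta$. As $\#(L\times\N)\leq\theta$, we can well-order $L\times\N$ so that each element has fewer than $\theta$ predecessors. By recursion along this order, choose pairwise distinct points
\[
x_{e,j}\in Z(e)\setminus Y\qquad(e\in L,\ j\in\N).
\]
This is possible because fewer than $\theta$ points are excluded at each stage. Let $d$ be the variant of $\delta$ with
\[
d(a,x_{e,j})=d(x_{e,j},a)=\tfrac32+\tfrac1{j+3}
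\]
and no other change. We check that $d$ fits $\mid$ on each $e\in S$.

Case 1: $e$ is not far. Then either a side is empty, or (F3) applies with $t=\frac32$.

Case 2: $e$ is far but not large. Then $Z(e)\subseteq Y$, so $d=\delta$ on the pairs of $e$.

Case 3: $e$ is large. Then the values of $d$ on the pairs of $e$ exceed $\frac32$ and have infimum $\frac32$. So there is no minimal pair, and the result is empty.

\pf{(2)}
Let $d$ be a pseudo-distance and $w\in W$. It suffices to show that $w\in V\mid_dW$ iff there is $v\in V$ such that $w\in V'\mid_dW'$ for all countable $V'\subseteq V$ and $W'\subseteq W$ with $v\in V'$ and $w\in W'$.

For ``$\rightarrow$'', choose $v$ with $(v,w)$ minimal. For ``$\leftarrow$'', suppose $w\notin V\mid_dW$ and let $v_0\in V$ be arbitrary. No pair $(u,w)$ is minimal, so we can choose successively $(v_{j+1},w_{j+1})\in V\times W$ with $d(v_{j+1},w_{j+1})<d(v_j,w)$. Then
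\[
w\notin\{v_0,v_1,\dots\}\mid_d\{w,w_1,w_2,\dots\}.
\]

\pf{(3)}
Let $d$ be symmetric and $w\in W$. It suffices to show that $w\in V\mid_dW$ iff there is $v\in V$ such that, for all $v'\in V$ and $w'\in W$,
\[
v\in\{w\}\mid_d\{v,v'\}\quad\text{and}\quad w\in\{v,v'\}\mid_d\{w,w'\}.
\]
For ``$\rightarrow$'', again choose $v$ with $(v,w)$ minimal. For ``$\leftarrow$'', the first membership and symmetry give $d(v,w)\leq d(v',w)$. The second gives $\min(d(v,w),d(v',w))\leq d(v',w')$. So $(v,w)$ is minimal.
\end{proof}

Part (a) does not conflict with the loop characterization of \cite{LMS}, which concerns operators whose results on non-empty sets are non-empty. On an infinite set, $\Met$ contains operators without that property.

In the Hamming setting the two bounds meet, with or without symmetry.

\begin{proposition}\label{prop:ham}
Let $\cV$ be the set of all functions from a countably infinite set of atoms to a set of at least two truth values. Let $\cO\subseteq\Dis$ contain all HIR metric operators. Then $\wid(\cO)=\#\cV\geq2^{\aleph_0}$.
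\end{proposition}

This covers every family of \cite[Proposition~16]{BN}. Indeed, a metric has the ``liberal'' properties required there once an unused infinite cost is added to its set of values.

\begin{proof}
Define
\[
\delta(v,w)=\begin{cases}0&\text{if }v=w,\\ \frac32-\frac1{2h(v,w)}&\text{if $h(v,w)$ is finite and non-zero,}\\ 2&\text{if }h(v,w)=\aleph_0.\end{cases}
\]
Let $a$ be a constant valuation, and split the atoms into two infinite parts. Every valuation that differs from $a$ everywhere on the first part lies in $X=\{x:\delta(a,x)=2\}$. So $\#X=\#\cV$.

A variant of $\delta$ changes only pairs at infinite Hamming distance, and keeps their values above $\frac32$. It is therefore an HIR metric. Claim (1) of the previous proof now gives $\wid(\cO)\geq\#\cV$ as before. Claim (2) gives $\wid(\cO)\leq(\#\cV)^{\aleph_0}$. If $\tau$ is the number of truth values, then $(\#\cV)^{\aleph_0}=(\tau^{\aleph_0})^{\aleph_0}=\#\cV$.
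\end{proof}

In general, however, symmetry cannot be dropped from Proposition~\ref{prop:main}(c). Recall that $\mathfrak b$ is the least cardinality of a set of functions from $\N$ to $\N$ that no single function eventually dominates. The next proof uses the standard diagonal construction of a dominating function.

\begin{proposition}\label{prop:cof}
Let $\cV$ have infinite cardinality $\lambda$, and let $\Qua\subseteq\cO\subseteq\Dis$.
\begin{enumerate}
\item[(a)] If $\lambda$ has countable cofinality, then $\wid(\cO)>\lambda$.
\item[(b)] If $\lambda=\aleph_0$, then $\mathfrak b\leq\wid(\cO)\leq2^{\aleph_0}$.
\item[(c)] Under the generalized continuum hypothesis (GCH), $\wid(\cO)=\lambda^{\aleph_0}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Under GCH, $\lambda^{\aleph_0}$ is $\lambda^+$ if $\lambda$ has countable cofinality and $\lambda$ otherwise \cite{Jech}. So (c) follows from (a) and Proposition~\ref{prop:main}(b). The latter also gives the upper bound in (b).

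Suppose $\lambda$ has countable cofinality. If $\lambda=\aleph_0$, put $\lambda_i=\aleph_0$ for all $i\in\N$. Otherwise, take a strictly increasing sequence of infinite regular cardinals $\lambda_i$ with supremum $\lambda$. Identify $\cV$ with $X\cup\{a\}$, where
\[
X=\{(i,\xi):i\in\N,\ \xi<\lambda_i\}\quad\text{and}\quad a\notin X.
\]
For $V\subseteq X$, put $V_i=\{\xi:(i,\xi)\in V\}$. Call $V$ \emph{thin} iff $V_i$ is bounded in $\lambda_i$ for all but finitely many $i$. Let $\delta(v,v)=0$, let $\delta(x,a)=2$ for $x\in X$, and let $\delta=1$ elsewhere. Define
\[
V\mid W=\begin{cases}\emptyset&\text{if $W=\{a\}$ and $V$ is a subset of $X$ that is not thin,}\\ V\mid_\delta W&\text{otherwise.}\end{cases}
\]
By Proposition~\ref{prop:local}(b), it suffices to show:
\begin{description}
\item[(1)] This operator is not in $\Dis$.
\item[(2)] It is $\kappa$-locally in $\Qua$ if $\kappa=\lambda$, and also if $\lambda=\aleph_0$ and $\kappa<\mathfrak b$.
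\end{description}

\pf{(1)}
Suppose it is given by $g$. Then $x\mapsto g(x,a)$ attains a minimum on a non-empty $V\subseteq X$ iff $V$ is thin. Each $\{i\}\times\lambda_i$ is thin, so it has a minimizing point $c_i$. The set $\{c_i:i\in\N\}$ is thin too, so it has a minimizing point. That point minimizes over all of $X$, which is not thin. This is a contradiction.

\pf{(2)}
Let $S$ be a set of at most $\kappa$ entries, and let $\cT$ be the set of thin $V$ with $(V,\{a\})\in S$. We first find ordinals $f(i)<\lambda_i$ such that
\[
\text{for each $V\in\cT$ and all but finitely many $i$, every element of $V_i$ is below $f(i)$.}\tag{$*$}
\]
If $\lambda=\aleph_0$ and $\kappa<\mathfrak b$, they exist by the definition of $\mathfrak b$. If $\kappa=\lambda$, write $\cT$ as the union of an increasing sequence of sets $\cT_i$ with $\#\cT_i<\lambda_i$. By regularity, some $f(i)<\lambda_i$ lies strictly above all the bounded sets $V_i$ with $V\in\cT_i$. This gives $(*)$.

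Let $d((i,\xi),a)=1+\frac1{i+2}$ whenever $\xi\geq f(i)$, and let $d=\delta$ elsewhere. By (F1), $d$ is a quasi-metric. By (F3) with $t=1$, we need only check the entries $(V,\{a\})\in S$ with $\emptyset\neq V\subseteq X$. If $V$ is thin, then $d$ takes finitely many values on $V\times\{a\}$ by $(*)$, and the result is $\{a\}$. If $V$ is not thin, these values exceed $1$ and have infimum $1$, and the result is empty. So $d$ fits $\mid$ on $S$.
\end{proof}

By (b), whether the distance operators on a countably infinite set can be characterized by a condition of size $\aleph_1$ is independent of ZFC, provided ZFC is consistent. They can under the continuum hypothesis. They cannot under Martin's axiom with $2^{\aleph_0}>\aleph_1$, since that axiom implies $\mathfrak b=2^{\aleph_0}$ \cite{Blass}.

\subsection{Finite sets}

On a set of $n$ points there are $4^n$ entries, so every family has a normal characterization. We determine its least possible size for the four basic families.

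\begin{proposition}\label{prop:fin}
Let $\cV$ have a finite number $n\geq8$ of elements. Then
\[
\wid(\Met)=n,\qquad \wid(\Sym)=\lfloor 3n/2\rfloor,\qquad \wid(\Qua)=\wid(\Dis)=2n.
\]
\end{proposition}

The lower bounds follow Schlechta's plan of hiding a cycle of comparisons and cutting it where it is not inspected. The example for (3) below is a Hamster Wheel whose two rims are placed on the same points. The passage from an acyclic system of comparisons to a distance is also standard. See \cite{LMS}, and \cite{BD} for rankings of neighbours, where cycles like that in (1) are the obstructions to metrizability. What we add is the exact count of the entries needed to expose an obstruction.

\begin{proof}
By Proposition~\ref{prop:local}(b), it suffices to show:
\begin{description}
\item[(1)] Some operator outside $\Sym$ is $(n-1)$-locally in $\Met$.
\item[(2)] Some operator outside $\Dis$ is $(\lfloor3n/2\rfloor-1)$-locally in $\Sym$.
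\item[(3)] Some operator outside $\Dis$ is $(2n-1)$-locally in $\Qua$.
\item[(4)] An operator that is $n$-locally in $\Met$, or $\lfloor3n/2\rfloor$-locally in $\Sym$, is in $\Sym$.
\item[(5)] An operator that is $2n$-locally in $\Dis$ is in $\Dis$.
\end{description}
Indeed, an operator that is $1$-locally in $\Qua$ satisfies (id). So (4) and (5), together with (F2), also give the upper bounds for $\Met$ and $\Qua$.

In (1)--(3) we take $\cV=\{0,\dots,n-1\}$ with arithmetic modulo $n$. We start from a real-valued $\delta$ and call $(V,W)$ \emph{exposed} iff $V\neq\emptyset$, $\#W\geq2$, and $\delta>1$ on $V\times W$. The operator $\mid$ will differ from $\mid_\delta$ only on exposed entries. The function $d$ meant to fit it will differ from $\delta$ only at pairs where both exceed $1$. By (F3), and because all distance operators on a finite set agree when $V=\emptyset$ or $\#W\leq1$, only exposed entries will have to be checked.

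\pf{(1)}
Let $\delta(i,i)=0$, $\delta(i,i\pm1)=2$, and $\delta=1$ elsewhere. The exposed entries are exactly the $n$ entries $(\{i\},\{i-1,i+1\})$. Put
\[
\{i\}\mid\{i-1,i+1\}=\{i-1\}\quad\text{for all }i.
\]
A symmetric $g$ fitting $\mid$ on these entries would satisfy $g(i-1,i)<g(i,i+1)$ for all $i$, which is impossible.

A set of at most $n-1$ entries omits one of them. After a rotation, it is the one with $i=0$. Put $d(j,j+1)=d(j+1,j)=1+\frac{j+1}{n}$ for $0\leq j\leq n-1$, and $d=\delta$ elsewhere. This metric fits $\mid$ on the other exposed entries.

\pf{(2)}
Let $\delta(i,i)=3$, $\delta(i,i\pm1)=5$, and $\delta=1$ elsewhere. Write $E_i=\{i,i+1\}$. For $v\neq v'$, the sets $\{v-1,v,v+1\}$ and $\{v'-1,v',v'+1\}$ share two points only if $v'=v\pm1$, and then they share just $v$ and $v'$. So an exposed entry is either a \emph{square} $(E_i,E_i)$ or a \emph{star} $(\{z\},W)$ with centre $z$ and $W\subseteq\{z-1,z,z+1\}$.

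We have $E_i\mid_\delta E_i=E_i$. Let $\mid$ differ from $\mid_\delta$ only in that $E_{n-1}\mid E_{n-1}=\{0\}$. Suppose $\mid$ is given by $g$. As $\{z\}\mid E_i=\{z\}$ for $z\in E_i$, every minimal pair of a square has the form $(z,z)$. The squares then give $g(0,0)=g(1,1)=\dots=g(n-1,n-1)$ and $g(0,0)<g(n-1,n-1)$, a contradiction.

Let $S$ have fewer than $n+\lfloor n/2\rfloor$ entries. If $(E_{n-1},E_{n-1})\notin S$, then $\delta$ fits $\mid$ on $S$. Otherwise, there is $i$ with $0\leq i\leq n-2$ such that
\[
(E_i,E_i)\notin S,\quad\text{or}\quad S\text{ contains no star with centre in }E_i.
\]
For if not, $S$ would contain all $n$ squares, and a star with centre in each of the $\lfloor n/2\rfloor$ disjoint sets $E_0,E_2,\dots,E_{2\lfloor n/2\rfloor-2}$.

Put $d(j,j)=4$ for $i<j\leq n-1$. If $(E_i,E_i)\in S$, also put $d(i,i+1)=d(i+1,i)=2$. Elsewhere let $d=\delta$. No star in $S$ contains a pair of value $2$, so the results of these stars are unchanged. The squares with index $j\notin\{i,n-1\}$ still give $E_j$, and the square with index $n-1$ gives $\{0\}$. If $(E_i,E_i)\in S$, its minimal pairs are the two pairs of value $2$, so it gives $E_i$. Thus the symmetric function $d$ fits $\mid$ on $S$.

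\pf{(3)}
Let $\delta(i,i)=0$, $\delta(i,i+2)=\frac32$, $\delta(i,i+1)=\delta(i,i+3)=2$, and $\delta=1$ elsewhere. Call the pairs $(i,i+2)$ \emph{rungs}. Let $\mid$ differ from $\mid_\delta$ only in that each entry
\[
Q_i=(\{i,i+1\},\{i+2,i+3\})
\]
has the result $\{i+2\}$. Suppose $\mid$ is given by $g$. From $\{i+1\}\mid\{i+2,i+3\}=\{i+3\}$ we see that $(i+1,i+2)$ is not minimal in $Q_i$. So $(i,i+2)$ is the only minimal pair of $Q_i$. Hence $g(i,i+2)<g(i+1,i+3)$ for all $i$, which is impossible.

Every pair $(v,w)$ of an exposed entry has $w-v\in\{1,2,3\}$. This has two consequences.
\begin{itemize}
\item An exposed entry has at most one pair of the form $(u,u+1)$. A second one, $(u',u'+1)$, would force both $u'-u$ and $u-u'$ into $\{1,2\}$.
\item An exposed entry $(V,W)$ with two rungs is some $Q_u$. Indeed, the first coordinates of the rungs must be consecutive, say $u$ and $u+1$. This forces $W=\{u+2,u+3\}$, and then $V=\{u,u+1\}$.
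\end{itemize}
Let $S$ have fewer than $2n$ entries. By the first consequence, there is $i$ such that $(i+1,i+2)$ is a pair of at most one exposed entry of $S$. Put
\[
d(i+j,i+j+2)=\tfrac32+\tfrac{j}{4n}\qquad(1\leq j\leq n).
\]
If $Q_i\in S$, also put $d(i+1,i+2)=\frac54$. Elsewhere let $d=\delta$. Then $d$ is a quasi-metric.

If $Q_i\in S$, the pair of value $\frac54$ gives it the result $\{i+2\}$, and occurs in no other exposed entry of $S$. For $u\neq i$, the only minimal pair of $Q_u$ is $(u,u+2)$, as required. Any other exposed entry of $S$ has at most one rung, of value below $2$, and its remaining pairs have value $2$. So its result is unchanged.

\pf{(4)}
Let $\mid$ be as in (4). Under either hypothesis it is $n$-locally in $\Sym$, and $n\geq8$. In particular, $V\mid W$ is empty if a side is empty, and is a non-empty subset of $W$ otherwise.

A \emph{link} is a set $\{v,w\}\subseteq\cV$, written $vw$, where $v=w$ is allowed. We regard symmetric pseudo-distances as functions on links. We define two kinds of directed arcs between links.

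Two distinct intersecting links can be written $zx$ and $zw$ with $x\neq w$, where $z$ is their only common point. There is a \emph{step} from $zx$ to $zw$, with \emph{pivot} $z$, iff $x\in\{z\}\mid\{x,w\}$. The step is \emph{strict} iff this result is $\{x\}$. So two distinct intersecting links are joined either by a strict step or by steps in both directions.

Let $e=yx$ and $f=vw$ be disjoint links. The quadruple $(y,x,v,w)$ is a \emph{jump} from $e$ to $f$, with \emph{diagonals} $yw$ and $vx$, iff there are strict steps from each of $e,f$ to each diagonal, and
\[
\bigl(\{y,v\}\mid\{x,w\},\ \{x,w\}\mid\{y,v\}\bigr)\quad\text{is}\quad(\{x\},\{y\})\quad\text{or}\quad(\{x,w\},\{y,v\}).
\]
The jump is \emph{strict} in the first case. This definition involves at most six entries. It is unchanged if $(y,x,v,w)$ is replaced by $(x,y,w,v)$, which exchanges the diagonals.

A \emph{bad cycle} is a closed directed walk of steps and jumps with at least one strict arc. We will show:
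\begin{description}
\item[(4.1)] If there is no bad cycle, the operator is in $\Sym$.
\item[(4.2)] There is no bad cycle.
\end{description}

\pf{(4.1)}
Let $d(f)$ be the number of links from which $f$ can be reached, including $f$ itself. Then $d$ does not decrease along arcs. As there is no bad cycle, it increases along strict arcs.

Let $V,W$ be non-empty, $x\in V\mid W$, and $y\in\{x\}\mid V$. Let $v\in V$ and $w\in W$, and put $e=yx$ and $f=vw$. We claim that $d(e)\leq d(f)$, strictly if $w\notin V\mid W$. This implies $V\mid W=V\mid_dW$.

Choose a symmetric $g$ that fits $\mid$ on $(V,W)$, on $(\{x\},V)$, and on the entries that decide whether there is a step from $e$ to $f$ or whether $(y,x,v,w)$ is a jump. These are at most eight entries. By the first two, $(y,x)$ is minimal in $V\times W$ for $g$. So $g(e)\leq g(f)$, strictly if $w\notin V\mid W$. It remains to find a walk from $e$ to $f$ that has a strict arc if $g(e)<g(f)$.

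Case 1: $e=f$. Take the empty walk.

Case 2: $e$ and $f$ are distinct and intersect. Take the step from $e$ to $f$.

Case 3: $e$ and $f$ are disjoint, and $g(c)\leq g(f)$ for some $c\in\{yw,vx\}$. As $c$ comes from a pair of $V\times W$, we have $g(e)\leq g(c)$. Take the steps from $e$ to $c$ and from $c$ to $f$.

Case 4: $e$ and $f$ are disjoint, and $g(yw),g(vx)>g(f)$. Then $(y,x,v,w)$ is a jump, and it is strict iff $g(e)<g(f)$.

\pf{(4.2)}
Suppose there is a bad cycle, and take one of least length $\ell$. Its links are distinct, since a repetition would split it into two shorter closed walks, one of them bad.

Two of its links can intersect only if they are consecutive. Otherwise they divide the cycle into two paths of length at least $2$. If they are joined by a strict step, combine that step with the path leading back. If they are joined by steps in both directions, use one of these to close a path that has a strict arc. In both cases we get a shorter bad cycle.

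If a point lies in three links of the cycle, then $\ell=3$ and all arcs are steps. Otherwise, distinct steps have distinct pivots, unless $\ell=2$. So if the cycle has no jump, then $\ell\leq n$. A symmetric $g$ fitting $\mid$ on the $\ell$ entries that define the steps would then never decrease along the cycle and would increase somewhere, which is impossible.

Thus the cycle has a jump, and if $\ell=2$ both arcs are jumps. Each point lies in at most two of its links, and it lies in two iff it is the pivot of a step joining them. Deleting the jumps leaves paths of steps, which we call \emph{segments}. There are as many segments as jumps, and different segments involve disjoint sets of points. A segment with $s$ steps and $t$ points has $s\leq t$. If all its links have two points, then $t=2(s+1)-s=s+2$. Call a segment \emph{trivial} iff $t=1$, that is, iff it consists of a single one-point link.

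We now \emph{mark} some points. Mark every pivot, and one point of every non-trivial segment that has no step. Next, consider the graph whose vertices are the trivial segments and whose edges are the non-strict jumps of the cycle between them. It is a disjoint union of paths, because the cycle has a strict arc. Colour it properly with two colours and mark the points of the smaller class. As a result, every jump of the cycle involves a marked point, except possibly strict jumps between trivial segments.

Let $N$ be the number of marked points plus the number of jumps. Counting one jump per segment, a non-trivial segment contributes
\[
\max(s,1)+1\leq t+1\leq 3t/2.
\]
If there are $q$ trivial segments, they contribute at most $3q/2$ in total. Hence $N\leq\lfloor3n/2\rfloor$.

If the operator is $n$-locally in $\Met$, we even have $N\leq n$. For then (id) holds, so no step ends in a one-point link. For a jump from $yx$ to $vv$, (id) gives $\{y,v\}\mid\{x,v\}=\{y,v\}\cap\{x,v\}$, so the jump is not strict and $x=y$. Following the cycle backwards, we see that a bad cycle has no one-point link. Each segment therefore contributes $\max(s,1)+1\leq s+2=t$.

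Under either hypothesis, then, any $N$ entries are fitted by a symmetric pseudo-distance. We select the entries as follows. Let $U$ consist of the links of the cycle and the diagonals of its jumps, and put $U_z=\{u:zu\in U\}$.
\begin{itemize}
\item For each marked point $z$, select $(\{z\},U_z)$.
\item For each jump $(y,x,v,w)$ of the cycle, select $(\{y,v\},\{x,w\})$. If the jump involves a marked point, first exchange its diagonals if necessary so that $vx$ contains a marked point.
\end{itemize}
Let $g$ be symmetric and fit $\mid$ on these entries. Call a link of $U$ \emph{least} iff it minimizes $g$ on $U$. We make three observations about the arcs of the cycle.

(i) \emph{The diagonal $vx$ of a jump is not least.} Suppose first that it is $zu$ with $z$ marked. The end of the jump that contains $z$ is a link $zu'\in U$ with $\{z\}\mid\{u,u'\}=\{u'\}$. As the operator is $2$-locally in $\Sym$, we get $u\notin\{z\}\mid U_z$. So $zu$ is not least. In the remaining case, $y=x$, $v=w$, and the jump is strict. The selected entry gives $\{x,v\}\mid_g\{x,v\}=\{x\}$, so the pair $(x,v)$ is not minimal in it.

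(ii) \emph{If an end or a diagonal of a jump is least, then its source $yx$ is least. If its target $vw$ is least, the jump is not strict.} Indeed, $x$ belongs to the result of the selected entry. So $yx$ or $vx$ minimizes $g$ among the ends and diagonals, and (i) gives the first assertion. If $vw$ is least, then $w$ belongs to that result too, which gives the second.

(iii) \emph{If the target of a step from $zx$ to $zw$ is least, then its source is least and the step is not strict.} Indeed, $z$ is marked, so $w\in\{z\}\mid U_z$. Also $x\in\{z\}\mid\{x,w\}$. A pseudo-distance fitting these two entries shows that $x\in\{z\}\mid U_z$ and $w\in\{z\}\mid\{x,w\}$. So $g(zx)=g(zw)$ and the step is not strict.

Some link of $U$ is least, so by (ii) some link of the cycle is least. Going backwards round the cycle with (ii) and (iii), we find that none of its arcs is strict. This contradiction proves (4.2).

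\pf{(5)}
Let $\mid$ be $2n$-locally in $\Dis$. Again, $V\mid W$ is empty if a side is empty, and is a non-empty subset of $W$ otherwise. We will show:
\begin{description}
\item[(5.1)] Let $\mathcal R$ be a non-empty set of entries with non-empty sides, and let $U$ be the set of all their pairs. There is a non-empty $P\subseteq U$ such that, whenever $(V,W)\in\mathcal R$ and $P$ meets $V\times W$, the set of second coordinates of $P\cap(V\times W)$ is $V\mid W$.
\end{description}
Granting this, let $\mathcal R_0$ consist of all entries with non-empty sides. While $\mathcal R_j\neq\emptyset$, choose $P_j$ for $\mathcal R_j$ by (5.1), and let $\mathcal R_{j+1}$ consist of the entries of $\mathcal R_j$ that have no pair in $P_j$. The sets $\mathcal R_j$ decrease strictly, and the $P_j$ are pairwise disjoint. Let $d=j$ on $P_j$, and give all remaining pairs a larger value. If $(V,W)\in\mathcal R_j\setminus\mathcal R_{j+1}$, its minimal pairs form the set $P_j\cap(V\times W)$. So $V\mid_dW=V\mid W$.

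\pf{(5.1)}
Put $U_v=\{w:(v,w)\in U\}$, $A_0=\{v:U_v\neq\emptyset\}$, and $m_v=\{v\}\mid U_v$. For $A\subseteq A_0$, put
\[
P(A)=\bigcup_{v\in A}\{v\}\times m_v.
\]
Let $S_0$ consist of the entries $(\{v\},U_v)$ with $v\in A_0$. If $g$ fits $\mid$ on $S_0$, then the pairs minimizing $g$ on $U$ form a set $P(B_g)$ with $\emptyset\neq B_g\subseteq A_0$.

We construct $A_0\supsetneq A_1\supsetneq\cdots$ and $S_0\subseteq S_1\subseteq\cdots$ such that $\#S_j\leq n+j$, and $B_g\subseteq A_j$ for every $g$ fitting $\mid$ on $S_j$. Suppose stage $j$ has been reached. Strict decrease gives $j\leq n$, so $\#S_j\leq2n$ and such a $g$ exists. Hence $A_j$ and $P(A_j)$ are non-empty. If $P(A_j)$ is as required in (5.1), we stop.

Otherwise there is $(V,W)\in\mathcal R$ such that
\[
J=\{v\in A_j\cap V:m_v\cap W\neq\emptyset\}\neq\emptyset
\quad\text{and}\quad
\bigcup_{v\in J}(m_v\cap W)\neq V\mid W.
\]
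Put $S_{j+1}=S_j\cup\{(V,W)\}$. If $g$ fits $\mid$ on $S_{j+1}$ and $B_g$ meets $J$, then the minimal pairs of $V\times W$ are those in $P(B_g)$. Therefore
\[
V\mid W=\bigcup_{v\in B_g\cap J}(m_v\cap W).\tag{$**$}
\]

Case 1: $m_v\cap W\not\subseteq V\mid W$ for some $v\in J$. By $(**)$, $v\notin B_g$ for every $g$ fitting $\mid$ on $S_{j+1}$. Put $A_{j+1}=A_j\setminus\{v\}$.

Case 2: $\bigcup_{v\in J}(m_v\cap W)$ is a proper subset of $V\mid W$. By $(**)$, $B_g\cap J=\emptyset$ for every such $g$. Put $A_{j+1}=A_j\setminus J$.

The sets $A_j$ cannot decrease forever, so the construction stops with the required set.
\end{proof}

\subsection{Revision operators}

We now pass from sets of valuations to formulas. In (b) below, the lower bound uses neither empty results nor undefinable ones.

\begin{proposition}\label{prop:rev}
Consider a classical propositional language with $\mu$ atoms.
\begin{enumerate}
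\item[(a)] Let $\mu\geq3$ be finite. The distance-based revision operators given by metrics have width $2^\mu$. Those given by symmetric pseudo-distances have width $3\cdot2^{\mu-1}$. Those given by quasi-metrics, and those given by arbitrary pseudo-distances, have width $2^{\mu+1}$.
\item[(b)] Let $\mu$ be infinite, and let $\cO$ be a family of distance-based revision operators containing all CP DP quasi-metric ones. Then $\wid(\cO)=2^\mu=\#(\mathbf C\times\mathbf C)$. In particular, $\cO$ has no finitary characterization.
\item[(c)] Let $\mu$ be infinite. The family of symmetric CP DP distance-based revision operators has width $\aleph_0$. In particular, it has no normal characterization.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), note that every set of valuations is definable. An operator $\star$ that is $2$-locally in one of these families satisfies $(\star0)$ and $(\star1)$. So $\Gamma\star\Delta=T(M_\Gamma\mid M_\Delta)$ for a unique set operator $\mid$ that gives $\emptyset$ whenever a side is empty. This correspondence preserves and reflects both membership and $\kappa$-local membership in the respective families. Apply Propositions~\ref{prop:local}(b) and~\ref{prop:fin} with $n=2^\mu$.

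\pf{(b)}
There are $2^\mu$ entries, which gives the upper bound. Let $\kappa<2^\mu$ be infinite. It suffices to find an operator outside $\cO$ that is $\kappa$-locally in $\cO$.

Fix an atom $p$ and distinct valuations $a,b$ that falsify $p$. For non-empty definable $V$ and $W$, put
\[
V\mid W=\begin{cases}V\cap W&\text{if }V\cap W\neq\emptyset,\\ \{a\}&\text{if $V\cap W=\emptyset$, $a\in W$, and $\#V>\kappa$,}\\ W&\text{otherwise.}\end{cases}
\]
Let $\Gamma\star\Delta=T(M_\Gamma\mid M_\Delta)$.

Suppose $\star$ is given by a pseudo-distance $g$. As $T$ is injective on finite sets, $V\mid_g\{a,b\}=V\mid\{a,b\}$ for every non-empty definable $V$. Let $X=M_{\{p\}}$. For $v\in X$ we have $\{v\}\mid\{a,b\}=\{a,b\}$, so $g(v,a)=g(v,b)$. Hence $X\mid_g\{a,b\}$ is $\emptyset$ or $\{a,b\}$. But $\#X=2^\mu>\kappa$, so $X\mid\{a,b\}=\{a\}$. This contradiction shows that $\star$ is not in $\cO$.

Let $S$ be a set of at most $\kappa$ entries. Let $Y$ be the union of the sets $M_\Gamma$ such that $\#M_\Gamma\leq\kappa$ and $(\Gamma,\Delta)\in S$ for some $\Delta$. Then $\#Y\leq\kappa$. Define
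\[
d(v,w)=\begin{cases}0&\text{if }v=w,\\ 1&\text{if $w=a$ and $v\notin Y\cup\{a\}$,}\\ 2&\text{otherwise.}\end{cases}
\]
This is a quasi-metric. For non-empty $V$ and $W$, the set $V\mid_dW$ is given by the three clauses defining $V\mid W$, with ``$\#V>\kappa$'' replaced by ``$V\not\subseteq Y$''. So $d$ is CP and DP. For $V=M_\Gamma$ with $(\Gamma,\Delta)\in S$, these two requirements are equivalent. Hence $\star_d$ agrees with $\star$ on $S$.

\pf{(c)}
Proposition~\ref{prop:LMS} gives the upper bound. For the lower bound, let $n\geq8$ and choose $X\subseteq\cV_c$ with $n$ elements. Let $\mid$ be the operator on $\cP(X)$ from the proof of (1) in Proposition~\ref{prop:fin}. For non-empty definable $V$ and $W$, put
\[
V\mid'W=\begin{cases}V\cap W&\text{if }V\cap W\neq\emptyset,\\ (V\cap X)\mid(W\cap X)&\text{if $V\cap W=\emptyset$ and both $V$ and $W$ meet $X$,}\\ W&\text{otherwise.}\end{cases}
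\]
Let $\Gamma\star\Delta=T(M_\Gamma\mid'M_\Delta)$. A symmetric pseudo-distance giving $\star$ would fit $\mid$ on its $n$ exposed entries, and we have seen that this is impossible.

Any $n-1$ entries of $\star$ depend on at most $n-1$ entries of $\mid$. These are fitted by a metric $d$ on $X$, and by (F2) we may take its non-zero values in $[1,2)$. Extend $d$ to a metric on $\cV_c$ by giving the value $2$ to all other pairs of distinct points. For non-empty $V$ and $W$, the set $V\mid_dW$ is then given by the three clauses above, with $\mid_d$ in the second clause. It is non-empty, and it is either $V\cap W$, a finite set, or $W$. So $d$ is CP and DP, and $\star_d$ agrees with $\star$ on the chosen entries. Thus the width is at least $n$, for every $n$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For the families in Ben-Naim's main theorem, a universal characterization must inspect as many applications of the operator as there are points. For symmetric families this number is also enough. On finite sets of at least eight points the width of the metric operators is again the number of points, and it doubles when symmetry is dropped.

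Symmetry matters more for CP DP revision in infinite languages. With it, the scheme of Lehmann, Magidor, and Schlechta is optimal in the sense that its instances are finite and no bounded replacement exists. Without it, there is no scheme of finite universal postulates at all, and the width equals the number of possible inputs.

Some questions remain. Without GCH, we have in general only the bounds of Propositions~\ref{prop:main} and~\ref{prop:cof} for $\Dis$ and $\Qua$ when $\lambda^{\aleph_0}>\lambda$. We have not determined the width of the CP metric operators on uncountable sets. Finally, our lower bounds concern universal conditions only, and say nothing about postulates with existential quantifiers over the arguments of the operator.

\end{document}
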